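# A short convergence proof for the mildly inertial subgradient extragradient method under corrected relaxation conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Akutsah et al. stated that their mildly inertial subgradient extragradient method converges weakly to a common solution of a pseudomonotone equilibrium problem and a nonexpansive fixed point problem, for arbitrary relaxation parameters $\beta_m\in(0,1)$. In that generality the statement is false: there is a counterexample whenever $\sum\beta_m(1-\beta_m)<\infty$. We give a short, self-contained proof under the condition $\liminf\beta_m(1-\beta_m)>0$, which their argument uses without stating it. We keep their other hypotheses, read on the whole space where the algorithm requires it, and correct one misprint in the algorithm. The proof rests on one inequality, used twice, and one monotone quantity. A further paragraph proves convergence when $\sup\beta_m<1$ and $\sum\beta_m=\infty$.

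**Keywords:** subgradient extragradient; mildly inertial; equilibrium problem; fixed point problem; weak convergence

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a bifunction with $g(x,x)=0$. The equilibrium problem [4, 14] asks for $x^*\in C$ such that

$$g(x^*,v)\ge 0,\quad\forall v\in C. \tag{1.1}$$

Its solution set is written $EP(g)$. Given a nonexpansive mapping $S$ with fixed point set $F(S)$, we look for a point of $\Omega=EP(g)\cap F(S)$.

Quoc et al. [18] carried the extragradient method of Korpelevich [13] over to pseudomonotone bifunctions. Censor et al. [6] replaced the second projection of that method by a projection onto a half-space. Hieu [12] adapted this device to (1.1), and Yang and Liu [21] added a self-adaptive step size. Semenov and Vedel [19] analysed adaptive methods for (1.1) through their Fejér properties.

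Inertial extrapolation goes back to Polyak [17]; see also [2]. Dong et al. [9] treated it as a summable perturbation of extragradient methods for monotone variational inequalities, truncating the inertial direction to keep it bounded. Cortild and Peypouquet [8] studied inertial Mann iterations with summable errors and relaxation parameters bounded away from $0$ and $1$.

Akutsah et al. [1] combined two inertial steps, a self-adaptive subgradient extragradient step, and a Mann step with parameter $\beta_m$. Their main result, [1, Theorem 4.1], asserts weak convergence to a point of $\Omega$. Its proof draws on two lemmas about real sequences [11, 20], a normal cone optimality condition, the demiclosedness principle [5] and Opial's lemma [16]. We know of no other proof for this algorithm.

*How little is needed to prove this theorem, and for which $\beta_m$ is it true?*

The theorem cannot be proved as printed, because it allows any $\beta_m\in(0,1)$ and Example 5.1 refutes it. Under Assumption 3.1, and with the corrections listed in Remark 3.1, we prove it in two cases:

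- $\liminf\beta_m(1-\beta_m)>0$ (Theorem 4.1). This is the condition used tacitly to reach [1, (4.22)].
- $\sup\beta_m<1$ and $\sum\beta_m=\infty$ (Theorem 4.2). This covers the choice $\beta_m=1/(5m)$ made in the experiments of [1].

Two things make the proof short. First, we keep the term $g(y_m,v)$ in the extragradient estimate. The same inequality then controls the distance to $\Omega$ and shows that weak cluster points solve (1.1), so no separate limit argument is needed. Second, a single monotone quantity absorbs both inertial steps and replaces both sequence lemmas. No convergence lemma is quoted.

The ingredients are classical. Lemma 2.1 is the three-point inequality (see [7]). Lemma 4.1 is the usual estimate of [12, 18, 21], kept for an arbitrary test point as in [15] and [9, Section 3.2]. Viewing inertia as a summable error follows [9], and our uses of (2.2) are Opial's arguments [16]. The stopping index in Theorem 4.2 resembles the crossing arguments used for diminishing step sizes, as in [3].

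Section 2 records three elementary facts, and Section 3 states the algorithm. Section 4 contains the proofs, Section 5 the counterexample, and Section 6 the conclusions.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\partial_2 g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$, and $N_C(y)=\{d\in H:\langle d,v-y\rangle\le0\ \ \forall v\in C\}$. Expanding squares gives, for $a,b,v\in H$ and $t\in[0,1]$,

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2, \tag{2.1}$$

$$b_k\rightharpoonup q\quad\Longrightarrow\quad\|b_k-v\|^2-\|b_k-q\|^2\to\|q-v\|^2. \tag{2.2}$$

**Definition 2.1.** A bifunction $g:H\times H\to\mathbb R$ is

(a) *pseudomonotone on $C$* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(b) *of Lipschitz type* if there are $c_1,c_2>0$ such that
$$g(x,w)-g(x,y)-g(y,w)\le c_1\|x-y\|^2+c_2\|y-w\|^2,\quad\forall x,y,w\in H.$$

**Lemma 2.1.** *Let $f$ be a real convex function on a convex set $K\subset H$, let $z\in H$, and let $u$ minimize $\phi=f+\|\cdot-z\|^2$ over $K$. Then $\phi(u)+\|u-v\|^2\le\phi(v)$ for all $v\in K$.*

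*Proof.* For $0<t<1$, convexity and (2.1) give
$$\phi(u)\le\phi((1-t)u+tv)\le(1-t)\phi(u)+t\phi(v)-t(1-t)\|u-v\|^2.$$
Subtract $(1-t)\phi(u)$, divide by $t$, and let $t\to0$. □

## 3. The algorithm

**Assumption 3.1.** The set $C\subset H$ is nonempty, closed and convex, $g:H\times H\to\mathbb R$, and:

1. $g(x,x)=0$ on $H$, and $g$ is pseudomonotone on $C$ and of Lipschitz type;
2. $g(\cdot,v)$ is sequentially weakly upper semicontinuous on $C$ for each $v\in C$;
3. $g(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in H$;
4. $S$ and all $T_m$ are nonexpansive mappings of $H$ into $H$;
5. $\Omega\ne\emptyset$.

**Algorithm 3.1** ([1]).

**Step 0.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\lambda>1$, $\mu\in(0,2/\lambda)$, summable positive sequences $\{\gamma_m\}$ and $\{\theta_m\}$, and $\{\beta_m\}\subset(0,1)$.

**Step 1.** Compute
$$w_m=x_m-\gamma_m(T_mx_{m-1}-T_mx_m),\qquad z_m=w_m-\theta_m(T_mx_{m-1}-T_mw_m),$$
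$$y_m=\operatorname*{argmin}_{u\in C}\Big\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\Big\}.$$

**Step 2.** Take $\psi_m\in\partial_2g(z_m,y_m)$ with $z_m-\tau_m\psi_m-y_m\in N_C(y_m)$, and compute
$$C_m=\{w\in H:\langle z_m-\tau_m\psi_m-y_m,\,w-y_m\rangle\le0\},$$
$$u_m=\operatorname*{argmin}_{u\in C_m}\Big\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\Big\},\qquad x_{m+1}=(1-\beta_m)u_m+\beta_mSu_m.$$
With $D_m=\|y_m-z_m\|^2+\|u_m-y_m\|^2$ and $\Delta_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m)$, set
$$\tau_{m+1}=\begin{cases}\min\Big\{\tau_m,\dfrac{\mu D_m}{4\lambda\Delta_m}\Big\},&\Delta_m>0,\\[2mm] \tau_m,&\text{otherwise.}\end{cases} \tag{3.1}$$

By Assumption 3.1(3), each $g(x,\cdot)$ is convex and continuous. Hence the minimizers and $\psi_m$ exist.

**Remark 3.1.** The formulation above differs from the printed one in three respects.

(a) In [1], the quadratic term defining $u_m$ appears as $\frac12\|y_m-z_m\|^2$, which does not depend on $u$. We use the term that appears in the proof there, at [1, (4.2)].

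(b) In [1], conditions (3) and (4) are stated on $C$ for $g$ and $S$. However, $z_m$ and $u_m$ may lie outside $C$, and the proof there uses these conditions at such points, so we state them on $H$. A nonexpansive $S:C\to C$ can be replaced by $S\circ P_C$, where $P_C$ is the metric projection, without changing $F(S)$.

(c) We omit the instruction to stop when $y_m=z_m$, since that test does not involve $S$. Every infinite sequence generated with the test is also generated without it.

## 4. Convergence analysis

Assumption 3.1 is in force throughout this section, and all sequences are those of Algorithm 3.1.

**Lemma 4.1.** *The step sizes decrease to a positive limit, and there are $\delta>0$ and $N\ge1$ such that*

$$\|u_m-v\|^2+\delta D_m\le\|z_m-v\|^2+2\tau_mg(y_m,v),\quad\forall v\in C,\ m\ge N. \tag{4.1}$$

*Proof.* With $c=\max\{c_1,c_2\}$ we have $\Delta_m\le cD_m$. So $\{\tau_m\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/(4\lambda c)\}$, and $\tau_m/\tau_{m+1}\to1$. By (3.1), $2\tau_{m+1}\Delta_m\le\frac{\mu}{2\lambda}D_m$, and $\frac\mu{2\lambda}<1$. Hence there is $\delta>0$ with $2\tau_m\Delta_m\le(1-\delta)D_m$ for all large $m$.

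Drop the index $m$ from the iterates. The choice of $\psi$ gives $C\subset C_m$, so Lemma 2.1 yields
$$2\tau g(y,u)+\|u-z\|^2+\|u-v\|^2\le2\tau g(y,v)+\|z-v\|^2.$$
Since $u\in C_m$ and $\psi\in\partial_2g(z,y)$,
$$D-\|u-z\|^2=2\langle z-y,u-y\rangle\le2\tau\langle\psi,u-y\rangle\le2\tau\big(g(z,u)-g(z,y)\big).$$
Add these two inequalities and use $2\tau\Delta\le(1-\delta)D$. □

**Theorem 4.1.** *If $\liminf\beta_m(1-\beta_m)>0$, then $\{x_m\}$ converges weakly to a point of $\Omega$.*

*Proof.* Put $e_m=\|z_m-x_m\|$, $r_m=\|Su_m-u_m\|$ and $\omega_m=\gamma_m+\theta_m+\gamma_m\theta_m$, so that $\sum\omega_m<\infty$.

**(i) Distances to points of $\Omega$ converge.** Fix $p\in\Omega$ and put $a_m=\|x_m-p\|$. Since $T_m$ is nonexpansive,

$$e_m\le\gamma_m\|x_m-x_{m-1}\|+\theta_m\|w_m-x_{m-1}\|\le\omega_m\|x_m-x_{m-1}\|\le\omega_m(a_m+a_{m-1}). \tag{4.2}$$

Pseudomonotonicity gives $g(y_m,p)\le0$, and $\|Su_m-p\|\le\|u_m-p\|$. So (2.1) and (4.1) give, for $m\ge N$,

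$$a_{m+1}^2+\beta_m(1-\beta_m)r_m^2+\delta D_m\le\|u_m-p\|^2+\delta D_m\le(a_m+e_m)^2. \tag{4.3}$$

In particular $a_{m+1}\le a_m+e_m$. By (4.2), the quantity $V_m=a_m+\omega_ma_{m-1}$ therefore satisfies
$$V_{m+1}\le V_m+(\omega_m+\omega_{m+1})a_m\le(1+\omega_m+\omega_{m+1})V_m.$$
Thus $V_m/\prod_{j<m}(1+\omega_j+\omega_{j+1})$ is eventually nonincreasing. The product converges, so $V_m$ converges. Since $a_m\le V_m$ is bounded and $\omega_m\to0$, $a_m$ converges too. Summing (4.2) and then (4.3), we obtain

$$\sum_m\big(e_m+D_m+\beta_m(1-\beta_m)r_m^2\big)<\infty. \tag{4.4}$$

Hence $\{x_m\}$ is bounded, and $y_m-x_m$, $z_m-x_m$ and $u_m-x_m$ tend to $0$.

**(ii) If $m_k\to\infty$ and $x_{m_k}\rightharpoonup q$, then $q\in EP(g)$. If also $r_{m_k}\to0$, then $q\in\Omega$.** We have $y_{m_k}\rightharpoonup q$, so $q\in C$. For $v\in C$, (4.1) gives
$$2\tau_mg(y_m,v)\ge\|u_m-v\|^2-\|z_m-v\|^2\to0.$$
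As $\lim\tau_m>0$, it follows that $g(q,v)\ge\limsup_k g(y_{m_k},v)\ge0$. If $r_{m_k}\to0$, then (2.2) and the bound $\|u_m-Sq\|\le r_m+\|u_m-q\|$ give
$$\|q-Sq\|^2=\lim_k\big(\|u_{m_k}-Sq\|^2-\|u_{m_k}-q\|^2\big)\le0.$$

**(iii) At most one weak cluster point lies in $\Omega$.** If $q,q'\in\Omega$ are weak cluster points, then $\|x_m-q'\|^2-\|x_m-q\|^2$ converges by (i). By (2.2), its limit equals both $\|q-q'\|^2$ and $-\|q-q'\|^2$. Hence $q=q'$.

Finally, the hypothesis on $\beta_m$ and (4.4) give $r_m\to0$. By (ii) and (iii), the bounded sequence $\{x_m\}$ has exactly one weak cluster point, and it lies in $\Omega$. □

Parts (i)–(iii) hold for every $\{\beta_m\}\subset(0,1)$. This lets us treat parameters that tend to zero, for which (4.4) does not by itself give $r_m\to0$.

**Theorem 4.2.** *If $\sup\beta_m<1$ and $\sum\beta_m=\infty$, then $\{x_m\}$ converges weakly to a point of $\Omega$.*

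*Proof.* Let $x_{m_k}\rightharpoonup q$. By (ii), $q\in EP(g)$, and by (iii) it suffices to show that $q\in\Omega$.

By (4.4), $\sum\beta_mr_m^2<\infty$, so $\liminf r_m=0$. Passing to a subsequence, assume that $m_k\ge N$ and $\sum_{j\ge m_k}\beta_jr_j^2\le k^{-2}$. Let $n_k$ be the first index $n\ge m_k$ with $r_n\le1/k$. For $m_k\le j<n_k$ we have $r_j\le kr_j^2$, and (4.1) with $g(y_j,q)\le0$ gives
$$\|x_{j+1}-q\|\le\|u_j-q\|+\beta_jr_j\le\|x_j-q\|+e_j+k\beta_jr_j^2.$$
Summing over these $j$, we get

$$\|x_{n_k}-q\|\le\|x_{m_k}-q\|+\sum_{j\ge m_k}e_j+\frac1k. \tag{4.5}$$

Along a further subsequence $x_{n_k}\rightharpoonup p$, and $p\in\Omega$ by (ii). Let $L=\lim\|x_m-p\|$, which exists by (i). By (2.2),
$$\|x_{n_k}-q\|^2\to L^2+\|p-q\|^2,\qquad\|x_{m_k}-q\|^2\to L^2-\|p-q\|^2.$$
So (4.5) forces $q=p\in\Omega$. □

**Remark 4.1.** If $\dim H<\infty$, the classical condition $\sum\beta_m(1-\beta_m)=\infty$ for Mann iterations [10] is enough. Indeed, (4.4) gives $\liminf r_m=0$. By (ii), a subsequence of $\{x_m\}$ converges in norm to some $p\in\Omega$, and then $x_m\to p$ by (i).

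## 5. Example

The following computation shows that some condition on $\beta_m$ is necessary. It uses a plane rotation, a standard test case for Mann iterations (see [8]). Since $C=H$, the question of domains in Remark 3.1(b) does not arise.

**Example 5.1.** Let $C=H=\mathbb C\times\mathbb R\cong\mathbb R^3$, and define
$$T_m=0,\qquad S(\xi,t)=(i\xi,t),\qquad g\big((\xi,t),(\xi',t')\big)=t(t'-t).$$
The bifunction is continuous and affine in its second argument. If $x,y,w$ have last coordinates $t,t',t''$, then
$$g(x,y)+g(y,x)=-(t-t')^2,\qquad g(x,w)-g(x,y)-g(y,w)=(t-t')(t''-t').$$
So $g$ is pseudomonotone and of Lipschitz type with $c_1=c_2=\frac12$. Moreover $EP(g)=\{t=0\}$ and $F(S)=\{\xi=0\}$. Thus $\Omega=\{0\}$ and Assumption 3.1 holds.

Start from $x_0=x_1=(1,1)$ and write $x_m=(\xi_m,t_m)$. Then $z_m=x_m$, $y_m=(\xi_m,(1-\tau_m)t_m)$, $C_m=H$, and
$$x_{m+1}=\big((1-\beta_m+i\beta_m)\,\xi_m,\ (1-\tau_m+\tau_m^2)\,t_m\big).$$
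Hence $t_m>0$ for all $m$, so the stopping test of [1] is never met. Also
$$|\xi_{m+1}|^2=\prod_{j=1}^m\big(1-2\beta_j(1-\beta_j)\big).$$
If $\sum\beta_j(1-\beta_j)<\infty$, for instance if $\beta_j=2^{-j}$, this product has a positive limit. Then $\{x_m\}$ does not converge to a point of $\Omega$.

## 6. Conclusions

Under Assumption 3.1 and the condition $\liminf\beta_m(1-\beta_m)>0$, the weak convergence theorem of [1] follows from inequality (4.1), the quantity $V_m$ and elementary Hilbert space identities. With no condition on $\beta_m$ it is false. Among sequences with $\sup\beta_m<1$, it holds for all admissible data exactly when $\sum\beta_m=\infty$, by Theorem 4.2 and Example 5.1. We have not settled the one remaining case, in which $H$ is infinite-dimensional, $\sup\beta_m=1$ and $\sum\beta_m(1-\beta_m)=\infty$.
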